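# When Can a Learner Hide Its Estimation Error? A Threshold for Bounded Nash Regret in Zero-Sum Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a repeated zero-sum matrix game in which the row player receives a noisy copy of the unknown payoff matrix in every round, while the column player knows the matrix. Existing guarantees on Nash regret allow the column player to see the row player's mixed strategy. We ask what happens when it sees only actions, so that the row player can try to hide its estimation error inside the randomness of equilibrium play.

For games with a unique equilibrium, the answer is governed by a threshold. Let $\Sigma$ be the asymptotic covariance of the empirical equilibrium, and let $\Gamma$ be the covariance of one equilibrium action. If $\Sigma\prec\Gamma$, an algorithm that never looks at the opponent has *bounded* Nash regret. If $\Sigma\not\preceq\Gamma$, then in the local minimax sense such algorithms incur $\Omega(\sqrt T)$ regret, and all algorithms incur $\Omega(\log T)$.

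We also determine the exact coefficient of $\log T$, for every dimension and every bounded noise distribution. We do so both for this opponent and for the standard one, against which the best general bound was $O(\log^2T)$.

## 1 Introduction

Consider an inspector who visits one site each day and faces a smuggler who knows what every site is worth. The inspector learns these values only from noisy private reports. The smuggler cannot read the reports, but sees where the inspector has been.

An inspector who follows the equilibrium of the estimated game is wrong by about $t^{-1/2}$ after $t$ days. The record of visits reveals her probabilities to about the same accuracy, so keeping the reports private appears to be of little use. However, she is supposed to act randomly anyway. If the noise in her reports could supply that randomness, her visits might look like independent draws from the true equilibrium, although she does not know it.

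We determine when this is possible, and what it costs when it is not. Our starting point is the work of Maiti, Jamieson and Ratliff [1] on Nash regret under noisy feedback.

### 1.1 Problem Setting

An *instance* is a distribution $\nu$ on $[-1,1]^{n\times m}$. Its mean $A$ defines a game with value $V_A^*$. In round $t$ the players choose mixed strategies $x_t,y_t$ and independently draw actions $i_t\sim x_t$ and $j_t\sim y_t$. The row player, or *learner*, then observes $j_t$ and a fresh sample $\mathbf A_t\sim\nu$. The Nash regret is
$$\mathbb E\sum_{t=1}^T\big(V_A^*-A_{i_tj_t}\big).$$

The column player, or *opponent*, knows $\nu$ and the learner's algorithm. We distinguish two kinds.

- A **strategy-observing** opponent sees $x_t$ and the whole past. This is the opponent of [1].
- An **action-observing** opponent sees only the past actions. It does not see the samples or the learner's private randomness.

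We write $R^{\rm str}(\nu,T)$ and $R^{\rm act}(\nu,T)$ for an algorithm's worst-case Nash regret against each kind. An algorithm is *action-ignorant* if it uses only the samples, its own actions and its own randomness.

Against a strategy-observing opponent, [1] obtains $O(\log^2T)$ regret and shows that action-ignorant algorithms incur $\Omega(\sqrt T)$. That lower bound uses a best response to $x_t$, which a competitor who only watches the play cannot compute. This raises the following question.

> *When the opponent sees only actions, how much of its estimation error can the learner hide, and what does the remainder cost?*

**Instance-dependent parameters.** Call $\nu$ *regular* if $A$ has a unique equilibrium $(x^*,y^*)$. This holds for almost every $A$. The two supports then have the same size $k$ [16]. We relabel both as $[k]$ and put $d=k-1$.

For a row strategy $x$, let $p(x)=(x_1,\dots,x_d)$. Put $z_i=p(e_i)$ and $\theta=p(x^*)$. For a matrix $B$, let $g(B)$ be the $d\times m$ matrix with entries $B_{ij}-B_{kj}$. Put $g_j=g(A)e_j$ and $\gamma_j=x^{*\top}Ae_j-V_A^*$. For $x$ supported on $[k]$,
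$$V_A^*-x^\top Ae_j=\langle\theta-p(x),g_j\rangle-\gamma_j.\tag{1}$$

The vector $\theta$ is locally a smooth function of $A$ (Lemma 3). Let the coordinates of $s=s(\mathbf A)\in\mathbb R^q$ be an orthonormal basis, in $L^2(\nu)$, of the span of the entries of $\mathbf A-A$. Define $F,G_1,W,G$ by
$$D\theta(A)[\mathbf A-A]=Fs,\qquad g(\mathbf A-A)y^*=G_1s,\qquad W=\sum_jy_j^*g_jg_j^\top,\qquad G=[\,G_1,\ W^{1/2}\,].$$
The threshold compares
$$\Sigma=FF^\top\qquad\text{with}\qquad\Gamma=\operatorname{diag}(\theta)-\theta\theta^\top .$$
The empirical equilibrium after $t$ samples has asymptotic covariance $\Sigma/t$, while $\Gamma$ is the covariance of $z_i$ for $i\sim x^*$.

Write $\operatorname{sym}B=(B+B^\top)/2$, and let $\operatorname{tr}_+$ denote the sum of the positive eigenvalues. For a $d\times q$ matrix $E$, let $X(E)=\operatorname{sym}([E,0]^\top G)$. Our two constants are
$$\kappa^{\rm str}=\operatorname{tr}_+X(F),\qquad\qquad\kappa^{\rm act}=\min_{H:\ HH^\top\preceq\Gamma}\operatorname{tr}_+X(F-H).\tag{2}$$
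One can read $Hs$ as the hidden part of the estimation error and $\operatorname{tr}_+X(F-H)$ as the price of the exposed part.

By Lemma 4, $\kappa^{\rm str}>0$ exactly when $\Sigma\ne0$, and $\kappa^{\rm act}>0$ exactly when $\Sigma\not\preceq\Gamma$. If $k=1$, both constants are zero and $\Sigma\prec\Gamma$ holds vacuously.

**Neighborhoods.** An algorithm tailored to one instance has no regret on it, so lower bounds must concern neighborhoods. We use
$$\mathcal N_\delta(\nu)=\{\nu_h:|h|\le\delta\},\qquad\nu_h(dB)\propto e^{\langle h,s(B)\rangle}\nu(dB).$$
These tilts preserve the support of $\nu$ and any independence among its entries. For example, independent Bernoulli entries remain independent and Bernoulli.

For upper bounds, we call two instances *$\delta$-close* if their moment vectors (mean and covariance) are within Euclidean distance $\delta$.

### 1.2 Our Contributions

| Opponent observes | Algorithms | $\Sigma\prec\Gamma$ | $\Sigma\not\preceq\Gamma$ | Sections |
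|---|---|---|---|---|
| Actions | Action-ignorant | $O(1)$ | $\Theta(\sqrt T)$ | 2.1, 3 |
| Actions | All | $O(1)$ | $\sim\kappa^{\rm act}\log T$ | 2.2, 3, 4 |
| Strategies | All | $\sim\kappa^{\rm str}\log T$ | $\sim\kappa^{\rm str}\log T$ | 2.2, 4 |

*Table 1. Local minimax Nash regret at a regular instance with $\Sigma\neq0$. The $O(\sqrt T)$ bound is attained by playing the empirical equilibrium.*

- In Section 2.1, we show that action-ignorant algorithms incur $\Omega(\sqrt T)$ regret when $\Sigma\not\preceq\Gamma$, even against an action-observing opponent.
- In Section 2.2, we prove logarithmic lower bounds with the constants (2). These give a local minimax answer, under full information, to the request in [1] for instance-dependent lower bounds.
- In Section 3, we give one action-ignorant algorithm with bounded regret against action-observing opponents whenever $\Sigma\prec\Gamma$.
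- In Section 4, we attain both constants without prior knowledge of the instance.

### 1.3 Related Work

**Nash regret.** O'Donoghue, Lattimore and Osband [2] proved $\tilde O(\sqrt T)$ bounds under bandit feedback. Maiti et al. [1] obtained $O(\log^2T)$ under full information, with a prefactor containing $k!$, and also treated $2\times2$ bandit games. Zhang [3] extended the $O(\log^2T)$ bandit bound to all finite games. Ito et al. [4] proved logarithmic bounds relative to the pure maximin value.

The papers [2–4] use weaker feedback than we do. To our knowledge, neither bounded regret nor a sharp constant was known for mixed equilibria. Our subroutine builds on the idea in [1] of taking steps of size about $1/t$ in response to the opponent's actions.

**Private randomness and private information.** Gossner and Vieille [5] study a known game in which a player's only randomness is a private signal. The value can be secured on average when the signal has at least the entropy of an optimal strategy. Our threshold is a statistical analogue, and we borrow their device of using one block's signals to generate the next block's actions.

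The opponent in our logarithmic lower bound is modeled on Kyle's insider [6], who trades in proportion to the market's error and reveals information by doing so. See [7, 8] for extensions of that model, and [9] for its connection to repeated games.

**Simulation and estimation.** Generating draws from a function of an unknown distribution is the Bernoulli factory problem [10]. Mendo [11] bounds its cost by treating the output as an estimator. Gaussian approximation is used to clone or amplify samples in [12, 13]. Vanishing total variation error is not enough for us, since we need the predictability of the output to vanish after summing over all rounds.

The van Trees inequality [14] is a familiar route to logarithmic regret lower bounds [15]. Our potential argument adapts the analysis of $1/t$ step sizes in [18].

## 2 Impossibility results

### 2.1 The failure of action-ignorant algorithms above the threshold

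Suppose an action-ignorant learner has regret $o(\sqrt T)$. Given its previous actions, its next action must usually have a law close to $x^*$, because the opponent profits from any predictable deviation.

Its action frequencies therefore estimate $\theta$ with covariance about $\Gamma/T$. But these frequencies are a randomized function of $T$ samples, and no such estimator can beat $\Sigma/T$. Appendix B.1 makes this argument precise.

**Theorem 1.** *Let $\nu$ be regular with $\Sigma\not\preceq\Gamma$. For every $\delta>0$,*
$$\liminf_{T\to\infty}\ \inf_{\text{action-ignorant algorithms}}\ \sup_{\nu'\in\mathcal N_\delta(\nu)}\frac{R^{\rm act}(\nu',T)}{\sqrt T}>0 .$$

### 2.2 Logarithmic lower bounds for all algorithms

Against a general learner, the opponent must take care, since its actions carry information about the game. Our opponent maintains an estimate of the instance from the observed play, even though it knows the truth. It then departs from equilibrium in proportion to the error of that estimate.

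The van Trees inequality prevents the error from shrinking too quickly, and a potential argument converts the error into regret. The same opponent works against every algorithm. The proof is in Appendix B.2.

**Theorem 2.** *Let $\nu$ be regular and $\bullet\in\{\mathrm{str},\mathrm{act}\}$. For every $\delta>0$,*
$$\liminf_{T\to\infty}\ \inf_{\text{algorithms}}\ \sup_{\nu'\in\mathcal N_\delta(\nu)}\frac{R^\bullet(\nu',T)}{\log T}\ge\kappa^\bullet(\nu).$$

## 3 Algorithm for Bounded Nash Regret below the Threshold

The main tool is a simulator. It turns samples into almost independent, almost unbiased estimates of a smooth function of $A$. The estimates can take values in a prescribed finite set, provided their covariance exceeds the per-sample covariance of the plug-in estimator.

**Lemma 1 (Simulation).** *Let $\nu_0$ have mean $A_0$, and let $\Psi$ be a smooth vector-valued map near $A_0$. Let $\pi_0$ be a finitely supported law with mean $\Psi(A_0)$ and covariance*
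$$\mathcal K\succ\operatorname{Cov}_{\nu_0}\big(D\Psi(A_0)[\mathbf A]\big).$$
*For $A$ near $A_0$, define a law with mean $\Psi(A)$ by*
$$\pi_A(y)=\pi_0(y)\Big(1+(y-\Psi(A_0))^\top\mathcal K^{-1}(\Psi(A)-\Psi(A_0))\Big).$$
*There are $\epsilon,\delta,C>0$ and, for each $N$, a randomized map from $N$ samples to outputs $Y_1,\dots,Y_{\lceil(1+\epsilon)N\rceil}\in\operatorname{supp}\pi_0$ with the following property. For every $\nu$ that is $\delta$-close to $\nu_0$, with mean $A$,*
$$\sum_t\mathbb E\big\|\operatorname{Law}(Y_t\mid Y_1,\dots,Y_{t-1})-\pi_A\big\|_1\le CN^{-1/3}.\tag{3}$$

The simulator first converts the samples into an almost Gaussian vector. It fills in Brownian paths with these endpoints, and reads the outputs from the paths' successive exits from intervals. The exit step, a Skorokhod embedding, loses no Fisher information at $A_0$. This is why the construction reaches the threshold.

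Take $\Psi=\theta$, and let $\pi_0$ be the law of an equilibrium action. The hypothesis becomes $\Sigma\prec\Gamma$, and $\pi_A$ is the true equilibrium strategy.

Our algorithm runs in epochs, with epoch $a$ of length $a^4$. In epoch $a$ it selects a simulator using the samples of epoch $a-2$, applies it to the samples of epoch $a-1$, and plays the outputs. Appendix C proves Lemma 1 and the following guarantee.

**Theorem 3.** *There is an action-ignorant algorithm, knowing neither $\nu$ nor $T$, such that $\sup_TR^{\rm act}(\nu,T)<\infty$ for every regular $\nu$ with $\Sigma\prec\Gamma$. The bound is uniform over instances sufficiently close to $\nu$.*

## 4 Algorithm for Optimal Logarithmic Nash Regret

The algorithm has two phases. A short burn-in selects a reference instance $\nu_0$ near the truth. A subroutine tuned to $\nu_0$ then plays the remaining rounds.

### 4.1 Subroutine near a reference instance

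Fix a regular $\nu_0$ with $k\ge2$. In this subsection $A_0,\theta_0,y_0^*,s,F,G,\Gamma,X$ belong to $\nu_0$. The quantities $A,\theta,y^*,g_j,\gamma_j$ belong to the true instance, which is $\delta$-close to $\nu_0$.

The subroutine splits $\theta$ into an exposed part $\phi$ and a hidden part $\theta-\phi$. It tracks $\phi$ by stochastic approximation and uses three inputs in each round:

- $\chi_t$, an estimate of the hidden part;
- $v_t$, an estimate of the correction $\phi-\phi_t$;
- $B_t$, an estimate of $A$.

Below, $\Pi$ is projection in the norm $(v^\top\Lambda^{-1}v)^{1/2}$ onto a ball around $\theta_0$ of radius $O(\delta)$ that contains $\phi$.

**Algorithm 1.** The parameters are matrices $\Lambda\succ0$ and $K$, and numbers $\mu,L,t_0\geq1$. Start with $\phi_1=\theta_0$ and $\bar y_1=y_0^*$. In round $t$, put $\tau=t+t_0$ and do the following.

1. Play the strategy on $[k]$ with $p(x_t)=\phi_t+\chi_t+\frac\mu\tau\,g(A_0)\bar y_t$.
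2. Observe $j_t$ and set $\hat g_t=g(A_0)(e_{j_t}-\bar y_t)+g(B_t)\bar y_t$.
3. Set $\phi_{t+1}=\Pi\big(\phi_t+\frac1\tau(Kv_t+\Lambda\hat g_t)\big)$ and $\bar y_{t+1}=\bar y_t+\frac1L(e_{j_t}-\bar y_t)$.

The last term in step 1 is a small bet that the opponent's recent behavior will continue. It penalizes an opponent whose recent frequencies stray from $y^*$. As a result, only the noise at $y^*$ enters the leading constant.

Fix a $d\times q$ matrix $E$ and put $\Delta_t=\phi_t-\phi$. We call the inputs *$(E,\eta)$-accurate* if they are $O(1)$, step 1 is feasible for small $\delta$ and $t_0\ge\mu/\delta$, and
$$\begin{gathered}\mathbb E_t\chi_t=\theta-\phi+O(\epsilon_t),\qquad\mathbb E_tB_t=A+O(\epsilon_t),\qquad\mathbb E_tv_t=-\Delta_t+O(\delta|\Delta_t|+\epsilon_t),\\\big\|\operatorname{Cov}_t(v_t,B_t)-\operatorname{Cov}_{\nu_0}(Es,\mathbf A)\big\|\le\eta+O(\delta+\epsilon_t).\end{gathered}\tag{4}$$
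Here the conditioning is on a $\sigma$-field that determines $\phi_t,\bar y_t,j_t$, and the errors $\epsilon_t\in[0,2]$ satisfy $\sum_t\mathbb E\epsilon_t=O(1)$. Implied constants must not depend on $\delta,\mu,L,t_0$, the true instance or the opponent.

**Lemma 2.** *Let $r>\operatorname{tr}_+X(E)$. There are $\Lambda,K$ and $\eta>0$ such that, given $(E,\eta)$-accurate inputs, one can choose $\mu,L,\delta,t_0$ and $C$ so that Algorithm 1 has regret at most $r\log T+C$. This holds for all $T$ and all instances $\delta$-close to $\nu_0$.*

Against a strategy-observing opponent, we take $E=F$ and $\chi_t=0$, and compute $v_t,B_t$ from $\mathbf A_t$. Against an action-observing opponent, Lemma 1 generates all three inputs jointly, with $E$ near the minimizing $F-H$ in (2). Appendix D proves Lemma 2 and gives both constructions.

### 4.2 Burn-in phase and the regret guarantee

The burn-in plays the empirical equilibrium for $\lceil(\log T)^{3/2}\rceil$ rounds. This costs $O((\log T)^{3/4})$ regret and locates the instance accurately enough to select a subroutine (Appendix D.3).

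**Theorem 4.** *For each $\bullet\in\{\mathrm{str},\mathrm{act}\}$ there is an algorithm, given only $n,m,T$, such that every regular $\nu$ satisfies*
$$\lim_{\delta\downarrow0}\ \limsup_{T\to\infty}\ \sup_{\nu'\in\mathcal N_\delta(\nu)}\frac{R^\bullet(\nu',T)}{\log T}\le\kappa^\bullet(\nu).$$
*In particular, $R^\bullet(\nu,T)\le(\kappa^\bullet(\nu)+o(1))\log T$. By Theorem 2, $\kappa^\bullet$ is the exact local minimax constant.*

### 4.3 Examples

When $k=2$, the matrices $E$ and $G$ are row vectors, and $\operatorname{tr}_+X(E)=\frac12(|E||G|+EG_1^\top)$.

Consider matching pennies with independent $\pm1$ entries and mean $\lambda\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$, where $0<\lambda<1$. Then
$$\Sigma=\frac{1-\lambda^2}{16\lambda^2},\qquad\Gamma=\frac14,\qquad FG_1^\top=0,\qquad|G|^2=1+3\lambda^2.$$
Against a strategy-observing opponent, the optimal constant is $\sqrt{(1-\lambda^2)(1+3\lambda^2)}/(8\lambda)$. Against an action-observing opponent, regret is bounded for $\lambda>1/\sqrt5$ and logarithmic for $\lambda<1/\sqrt5$.

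For the matrix $\operatorname{diag}(2/3,1/3)$ studied in [1], independent Bernoulli entries give $\Sigma=10/81<18/81=\Gamma$. This instance lies on the bounded side of the threshold.

## 5 Conclusion & Future Works

A learner can hide its estimation error when one noisy matrix says more about its equilibrium strategy, in every direction, than one equilibrium action does. If it says less in some direction, part of the error is exposed, at the price given by (2).

Several questions remain.

- On the boundary, where $\Sigma\preceq\Gamma$ but $\Gamma-\Sigma$ is singular, we prove $o(\log T)$ regret but do not decide whether it can be bounded.
- Our algorithms select from countable families of local procedures. We make no claim about running time or the size of the lower-order terms.
- We do not treat non-unique equilibria or bandit feedback.
- An opponent who also sees the noisy reward $[\mathbf A_t]_{i_tj_t}$ lies between our two models. Its exact constant is open.

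# Appendix

Symbols introduced within a proof are local to it. The positive constants $c,C$ may change from line to line.

## A Technical results

We use three published results.

- **Strict complementarity [16].** If the equilibrium is unique, its two supports have equal size, and each action outside a support is strictly worse than the value against the other player's equilibrium strategy.
- **Van Trees inequality [14].** Suppose a smooth model has Fisher information $I(h)$, and $h$ has a smooth compactly supported prior with finite Fisher information $I_0$. Then every estimator satisfies $\mathbb E(\hat h-h)(\hat h-h)^\top\succeq(\mathbb EI(h)+I_0)^{-1}$.
- **Local asymptotic minimax theorem [17, Theorem 8.11].** Suppose a one-parameter model is differentiable in quadratic mean at $0$ with information $I>0$, and $\psi$ is differentiable at $0$. For every bowl-shaped loss $\ell$, every $\delta>0$, and all (possibly randomized) estimators $S_T$ based on $T$ samples,
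$$\liminf_T\sup_{|\lambda|\le\delta}\mathbb E_\lambda\ell\big(\sqrt T(S_T-\psi(\lambda))\big)\ge\mathbb E\,\ell\big(N(0,\psi'(0)^2/I)\big).$$

### A.1 Local structure of the game

Let $M$ have rows $(g_j-g_k)^\top$ for $j\le d$. Let $x(p)$ be the vector supported on $[k]$ that sums to one and has first coordinates $p$. Define
$$\rho(p,B)=\big(x(p)^\top B(e_j-e_k)\big)_{j\le d}.$$

**Lemma 3.** *Suppose $A$ has a unique equilibrium.*

1. *$M$ is invertible, $g(A)y^*=0$ and $W\succ0$.*
2. *Nearby matrices have unique equilibria with the same supports, depending smoothly on the matrix. Also $\rho(p,A)=M(p-\theta)$ and $D\theta(A)[B]=-M^{-1}\rho(\theta,B)$.*
3. *For small $u$, there is a unique distribution $y$ on $[k]$ with $g(A)y=u$. It is smooth in $(A,u)$, and every row strategy $x$ satisfies*
$$V_A^*-x^\top Ay\ge\langle\theta-p(x),u\rangle.\tag{5}$$
4. *Every column strategy satisfies $|y-y^*|\le C(|g(A)y|+\langle\gamma,y\rangle)$.*

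*Parts 3 and 4 are locally uniform in $A$.*

*Proof.* The rows in $[k]$ have equal payoffs against $y^*$, so $g(A)y^*=0$.

Suppose $g_1,\dots,g_k$ were affinely dependent. Some small perturbation of $y^*$ within $[k]$ would keep those payoffs equal. Their $x^*$-average would remain $V_A^*$, and the other rows would remain strictly worse. This contradicts uniqueness, and part 1 follows.

Both players' equalizing linear systems are therefore nonsingular. Positivity of their solutions and the strict inequalities persist near $A$, and complementary slackness gives uniqueness. Equation (1) gives $\rho(p,A)=M(p-\theta)$. Differentiating $\rho(\theta(A),A)=0$ completes part 2.

In part 3, existence, uniqueness and smoothness follow from affine independence. For $x=e_i$ with $i\le k$, (5) is an equality by (1). For $i>k$, its left side is bounded away from zero and its right side is $O(|u|)$. Linearity gives the general case.

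For part 4, the mass of $y$ outside $[k]$ is $O(\langle\gamma,y\rangle)$. Move it to column $k$ to obtain $y'$, and use $g(A)y'=M^\top(y'_j-y_j^*)_{j\le d}$. ∎

Differentiating the tilt at $h=0$ gives $D_h\mathbb E_{\nu_h}s=I$. Writing $A_h$ for the mean of $\nu_h$, we therefore have
$$D_h\theta(A_h)=F,\qquad D_h\big(g(A_h)y^*\big)=G_1\qquad\text{at }h=0.\tag{6}$$

### A.2 Matrix lemmas

**Lemma 4.** *$\operatorname{tr}_+X(E)=0$ if and only if $E=0$.*

*Proof.* The lower right block of $X(E)$ is zero, and its lower left block is $W^{1/2}E/2$. Hence $X(E)\preceq0$ forces $E=0$. The converse is clear. ∎

The next lemma supplies the learner's gain matrices.

**Lemma 5.** *If $r>\operatorname{tr}_+X(E)$, there are $\Lambda\succ0$ and $K$ with*
$$\operatorname{sym}(\Lambda^{-1}K)\succ\tfrac12\Lambda^{-1},\qquad\tfrac12\big\|\Lambda^{-1/2}(K[E,0]+\Lambda G)\big\|_{\rm F}^2<r .$$

*Proof.* Append columns to form $E'=[E,0,\epsilon I,0]$ and $G'=[G,0,\epsilon I]$. Together these have $2d$ independent rows, so $X'=\operatorname{sym}(E'^\top G')$ has exactly $d$ positive eigenvalues. Collect them in a diagonal matrix $D$, with orthonormal eigenvectors as the columns of $O$. For small $\epsilon$ we have $\operatorname{tr}D<r$.

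Put $f=E'O$ and $b=G'O$. Then $\operatorname{sym}(b^\top f)=D$, so $f$ is invertible. Also
$$2DO^\top=2O^\top X'=b^\top E'+f^\top G'.$$
Set $\Lambda=f(2D)^{-1}f^\top$ and $K=f(2D)^{-1}b^\top$. We obtain
$$KE'+\Lambda G'=fO^\top,\qquad\tfrac12\|\Lambda^{-1/2}fO^\top\|_{\rm F}^2=\operatorname{tr}D,\qquad\operatorname{sym}(\Lambda^{-1}K)=f^{-\top}Df^{-1}=\tfrac12\Lambda^{-1}.$$
Deleting the appended columns cannot increase the norm. Finally, multiply $K$ by a number slightly larger than one. ∎

The dual statement supplies the opponent's parameters. For a $(q+d)\times\ell$ matrix $U$ with row blocks $U_1,U_2$ of heights $q,d$, write
$$\tilde F=FU_1,\qquad\tilde G=GU,\qquad S=U_1^\top U_1.$$
Put $\Gamma^{\rm str}=0$ and $\Gamma^{\rm act}=\Gamma$.

**Lemma 6.** *Suppose $\kappa^\bullet>0$, and let $\epsilon>0$. There are $U$ with $U^\top U\preceq I$ and an $\ell\times\ell$ matrix $P\succ0$ such that*
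$$Q:=\operatorname{sym}(\tilde G^\top\tilde F-PS)+\tfrac12P\succ0$$
*and*
$$\operatorname{tr}(\tilde G^\top\tilde F)-\tfrac12\operatorname{tr}(PS)-\tfrac12\operatorname{tr}(P^{-1}\tilde G^\top\Gamma^\bullet\tilde G)\ge\kappa^\bullet-\epsilon.\tag{7}$$

*Proof.* For $\bullet=\mathrm{str}$, let $U$ consist of orthonormal eigenvectors of $X(F)$ for its positive eigenvalues. Then $\operatorname{sym}(\tilde G^\top\tilde F)=U^\top X(F)U$ is positive definite with trace $\kappa^{\rm str}$. Take $P$ to be a small multiple of $I$.

For $\bullet=\mathrm{act}$, we have
$$\kappa^{\rm act}=\min_{HH^\top\preceq\Gamma}\ \max_{0\preceq N\preceq I}\operatorname{tr}\big(NX(F-H)\big).$$
The objective is affine in each variable and both sets are compact and convex, so there is a saddle point $(H,N)$. The maximizer $N$ vanishes on the negative eigenspace of $X(F-H)$. Thus $U=N^{1/2}$ satisfies $U^\top U\preceq I$ and has two further properties:

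- (a) $\operatorname{sym}(\tilde G^\top(F-H)U_1)$ is positive semidefinite with trace $\kappa^{\rm act}$.
- (b) $H$ maximizes $\operatorname{tr}(\tilde G^\top H'U_1)$ subject to $H'H'^\top\preceq\Gamma$.

Suppose a nonzero $v$ lies in the kernel of $\tilde G$ or of $U_1$. Multiply $U$ on the right by an orthonormal basis of $v^\perp$. This preserves $U_1\tilde G^\top$, and hence the traces above, as well as both semidefinite inequalities. Repeating, we may assume that $\tilde G$ and $U_1$ are injective. At least one column remains because $\kappa^{\rm act}>0$.

Let $P\succ0$ solve $PSP=\tilde G^\top\Gamma\tilde G$, and put $Y=\Gamma^{1/2}\tilde GP^{-1}$. Since $Y^\top Y=U_1^\top U_1$, we have $Y=O_0U_1$ for some contraction $O_0$. Feasible matrices have the form $H'=\Gamma^{1/2}O$ with $\|O\|\le1$, and for these
$$\|(OU_1-Y)P^{1/2}\|_{\rm F}^2\le2\operatorname{tr}(PS)-2\operatorname{tr}(\tilde G^\top H'U_1).$$
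The right side vanishes at $O_0$. By (b), it also vanishes at $H'=H$. Hence $HU_1=\Gamma^{1/2}Y$ and $\tilde G^\top HU_1=PS$.

Now (a) gives $Q\succeq P/2$. The left side of (7) equals $\operatorname{tr}(\tilde G^\top\tilde F-PS)=\kappa^{\rm act}$. ∎

## B Proofs of the impossibility results

### B.1 Action-ignorant algorithms (Proof of Theorem 1)

Choose a unit vector $v$ with $v^\top\Sigma v>v^\top\Gamma v$, and consider the tilts $h=\lambda F^\top v$. At $\lambda=0$, both the Fisher information and the derivative of $\langle v,\theta(A_h)\rangle$ equal $v^\top\Sigma v$.

Choose $b,\epsilon>0$ so that the loss $\ell(x)=\min(x^2,b^2)$ satisfies
$$\mathbb E\,\ell\big(N(0,v^\top\Sigma v)\big)\ge v^\top\Gamma v+2\epsilon .$$
Shrink $\delta$ so that Lemma 3 holds uniformly and $v^\top\Gamma v$ varies by at most $\epsilon$ on $\mathcal N_\delta(\nu)$.

For each $T$, take any action-ignorant algorithm, and let $R_T$ be its worst regret on this neighborhood. On the instance $\nu_h$, put $\theta_h=\theta(A_h)$ and
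$$q_t=\mathbb E[z_{i_t}\mid i_1,\dots,i_{t-1}].$$
The opponent can compute $q_t$. It plays the distribution of Lemma 3(3) with $u=c(\theta_h-q_t)/|\theta_h-q_t|$, taking $u=0$ if $q_t=\theta_h$. The learner ignores these actions, so (5) gives
$$\sum_t\mathbb E|q_t-\theta_h|\le R_T/c .$$

Let $S_T=T^{-1}\sum_t\langle v,z_{i_t}\rangle$, which is a randomized function of the samples. Then
$$\sqrt T\big(S_T-\langle v,\theta_h\rangle\big)=\frac1{\sqrt T}\sum_t\langle v,z_{i_t}-q_t\rangle+\frac1{\sqrt T}\sum_t\langle v,q_t-\theta_h\rangle .$$
The first sum is a martingale with conditional variances $v^\top(\operatorname{diag}q_t-q_tq_t^\top)v$. Each is at most $v^\top\Gamma v+\epsilon+C|q_t-\theta_h|$. Since $\ell$ is $2b$-Lipschitz and $\ell(x)\le x^2$,
$$\mathbb E\,\ell\big(\sqrt T(S_T-\langle v,\theta_h\rangle)\big)\le v^\top\Gamma v+\epsilon+CR_T/\sqrt T .$$
The local asymptotic minimax theorem now yields $\liminf_TR_T/\sqrt T\ge\epsilon/C$. ∎

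### B.2 All algorithms (Proof of Theorem 2)

The worst-case regret is nonnegative, since the opponent can play $y^*$. So assume $\kappa^\bullet>0$. Take $U,P,Q$ from Lemma 6 and put $U_3=(I-U^\top U)^{1/2}$. It suffices to treat small $\delta$. Implied constants below do not depend on $\delta$, $t$ or the algorithm.

**The prior.** Draw $h\in\mathbb R^\ell$ from a smooth prior with finite information supported in $\{|h|\le\delta\}$. Use the instance $\nu_{U_1h}$. Let $\theta(h)$ be its equilibrium vector and $y(h,u)$ its distribution from Lemma 3(3). Quantities without the argument $h$ refer to $\nu$.

Define $\mu(h,u)=W^{-1/2}g(A)y(h,u)$. Differentiating the equation that defines $y(h,u)$ and using (6), we get
$$D\theta(0)=\tilde F,\qquad D\mu(0,0)[h,u]=W^{-1/2}(u-G_1U_1h).\tag{8}$$

**A correction term.** Let $\zeta_t=p(x_t)$ for a strategy-observing opponent, and $\zeta_t=z_{i_t}$ for an action-observing one. Put $\Omega=\tilde GP^{-1}\tilde G^\top$. There is a vector $\beta_t$, known to the opponent before it moves, with
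$$(\zeta_t-\theta(h))^\top\Omega(\zeta_t-\theta(h))=\operatorname{tr}(\Omega\Gamma^\bullet)+\langle\beta_t,\zeta_t-\theta(h)\rangle+O(\delta).\tag{9}$$

In the strategy-observing case, take $\beta_t=\Omega(\zeta_t-\theta(h))$. In the action-observing case, $\zeta_t$ ranges over the affinely independent points $z_1,\dots,z_k$. On these points the left side agrees with an affine function, whose equilibrium mean is $\operatorname{tr}(\Omega\Gamma)+O(\delta)$. Take $\beta_t$ to be its gradient. In both cases $\beta_t$ and its derivative in $h$ are bounded.

**The opponent.** Let $\tau=t+\lceil1/\delta\rceil$, $\hat h_1=0$ and $\Delta_t=\hat h_t-h$. The opponent plays $y(h,u_t)$, where
$$u_t=-\tilde G\Delta_t-\frac{\beta_t}{2\tau}.$$
It also draws a fresh $\xi_t\sim N(U_3h,I)$. After the round it computes
$$w_t=P^{-1}\tilde G^\top\big(\zeta_t-\theta(\hat h_t)\big)+U_2^\top\big(W^{-1/2}g_{j_t}-\mu(\hat h_t,0)\big)+U_3(\xi_t-U_3\hat h_t).$$
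It lets $\hat h_{t+1}$ be the projection of $\hat h_t+w_t/\tau$ onto the $\delta$-ball, in the norm $\|v\|_P=(v^\top Pv)^{1/2}$.

**Information.** Consider the transcript of samples, row strategies, actions and signals $\xi_t$. The estimate $\hat h_t$ is a function of this transcript alone, and the learner's transition rules do not depend on $h$. In each round, the sample contributes Fisher information $S+O(\delta)$, and $\xi_t$ contributes $U_3^2$.

Since $\tilde G=G_1U_1+W^{1/2}U_2$, (8) shows that the derivative of $\mu(h,u_t)$ in $h$, with the transcript fixed, is $U_2+O(\delta)$. The coordinates of $W^{-1/2}g_j$ form an orthonormal basis of the mean-zero functions under $y^*$. Hence $j_t$ contributes information $U_2^\top U_2+O(\delta)$.

The total is $I+O(\delta)$ per round. By the van Trees inequality,
$$\mathbb E\Delta_t\Delta_t^\top\succeq\frac{I}{(1+O(\delta))t+C_\delta}.\tag{10}$$

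**Regret.** Condition on $h$, the past and $\zeta_t$. By (8), $w_t$ has covariance $I-S+O(\delta)$ and mean
$$P^{-1}\tilde G^\top\big(\zeta_t-\theta(h)-\tilde F\Delta_t\big)-(I-S)\Delta_t+O(\delta|\Delta_t|+1/\tau).$$
Put $\Phi_t=\frac{\tau-1}2\|\Delta_t\|_P^2$. Projection does not increase the distance to $h$, so
$$\Phi_{t+1}-\Phi_t\le\tfrac12\|\Delta_t\|_P^2+\Delta_t^\top Pw_t+\frac{\|w_t\|_P^2}{2\tau}.$$
Taking expectations and applying (9) gives
$$\mathbb E(\Phi_{t+1}-\Phi_t)\le\mathbb E\langle\theta(h)-\zeta_t,u_t\rangle-\mathbb E\Delta_t^\top(Q-O(\delta)I)\Delta_t+\frac{\operatorname{tr}(\Omega\Gamma^\bullet)+\operatorname{tr}(P(I-S))+O(\delta)}{2\tau}.$$

By (5), the first term on the right is at most the expected regret in round $t$. Sum over $t$, and use $Q\succ0$, (10) and $\Phi_{T+1}\ge0$. The regret averaged over the prior is at least
$$\Big(\operatorname{tr}Q-\tfrac12\operatorname{tr}(\Omega\Gamma^\bullet)-\tfrac12\operatorname{tr}(P(I-S))-O(\delta)\Big)\log T-C_\delta .$$
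Apart from $O(\delta)$, the coefficient is the left side of (7). Let $\delta\downarrow0$ and then $\epsilon\downarrow0$. ∎

## C Analysis of the simulator

### C.1 Proof of Lemma 1

We may assume that $N$ is large. All estimates are uniform over instances $\delta$-close to $\nu_0$, for a sufficiently small $\delta$.

**Step 1: from Brownian paths to outputs.** List the support of $\pi_0$ as $y_1,\dots,y_{J+1}$. For $l\le J$, put
$$q_l(A)=\frac{\pi_A(y_l)}{\sum_{a\ge l}\pi_A(y_a)},\qquad q_l^0=q_l(A_0),\qquad\tau_l=q_l^0(1-q_l^0),\qquad r_l=\sum_{a\ge l}\pi_0(y_a).$$

Run a Brownian motion with unit variance and drift $\mu$ from zero until it leaves $(-q_l^0,1-q_l^0)$. At $\mu=0$, it exits upward with probability $q_l^0$, and its mean exit time is $\tau_l$. The upward probability is smooth in $\mu$, and Wald's identity shows that its derivative at zero is $\tau_l$. Hence there is a smooth drift $\mu_l(A)$ that makes this probability $q_l(A)$. It satisfies $\mu_l(A_0)=0$ and $D\mu_l(A_0)=Dq_l(A_0)/\tau_l$.

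Take $J$ independent paths with these drifts. To generate an output, run the exit test on the unused increments of paths $1,2,\dots$ in order. Return $y_l$ at the first upward exit, or $y_{J+1}$ if there is none. By the strong Markov property, the outputs are independent with law $\pi_A$. Each uses mean time $r_l\tau_l+O(\delta)$ on path $l$, with a uniformly bounded exponential moment.

Define $\Phi_l=\sqrt{r_l\tau_l}\,\mu_l$. The chain rule for Fisher information gives, at $A_0$,
$$|D\Phi[B]|^2=\sum_l\frac{r_l(Dq_l[B])^2}{\tau_l}=\sum_y\frac{(D\pi(y)[B])^2}{\pi_0(y)}=\big|\mathcal K^{-1/2}D\Psi[B]\big|^2 .$$
So $D\Phi$ and $\mathcal K^{-1/2}D\Psi$ differ by an isometry between their ranges. By hypothesis, we can choose $\epsilon>0$ with
$$(1+\epsilon)^4\operatorname{Cov}_{\nu_0}\big(D\Phi(A_0)[\mathbf A]\big)\prec I.\tag{11}$$

Put $N'=(1+\epsilon)^3N$ and give path $l$ length $N'r_l\tau_l$. Generate $\lceil(1+\epsilon)N\rceil$ outputs using only the first $(1+\epsilon)^{-1}$ fraction of each path. If this portion is exhausted, return $y_1$ from then on. By Bernstein's inequality, exhaustion has probability at most $Ce^{-cN}$. Thus the output law $\mathsf P$ is within $Ce^{-cN}$ in total variation of the product of copies of $\pi_A$.

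Divide each endpoint by the square root of its path's length. The resulting vector is $\sqrt{N'}\Phi(A)+Z$, where $Z\sim N(0,I)$. Given this vector, the paths are Brownian bridges, which can be sampled without knowing $A$.

Let $\mathsf P_z$ be the output law given $Z=z$. The last fraction $\eta=\epsilon/(1+\epsilon)$ of each path is unused. The Gaussian transition density therefore gives
$$\mathsf P_z\le\eta^{-J/2}e^{|z|^2/2}\,\mathsf P.\tag{12}$$

**Step 2: from samples to endpoints.** We use a bias-corrected one-step estimator. From $N_1$ pilot samples, a small fixed fraction of the total, compute the mean $\bar A$ and the unbiased sample covariance $\hat{\mathcal C}$. Let $\mathcal C$ be the true covariance. Let $\mathcal E$ be the event that $(\bar A,\hat{\mathcal C})$ is within $2\delta$ of the moment vector of $\nu_0$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le Ce^{-cN}$.

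Split the other samples into groups of $L^3+1$, discarding any remainder. Within each group, give weight $1$ to $L^3$ samples and weight $-L$ to the last. After normalization, the weights satisfy
$$\sum_aw_a=1,\qquad\sum_aw_a^3=0,\qquad\max_a|w_a|=O(1/N).$$
The ratio $(L^3+1)(L^3+L^2)/(L^3-L)^2$ tends to one as $L$ grows. So a large fixed $L$ and a small pilot fraction ensure that $\sigma^2:=N'\sum_aw_a^2\le(1+\epsilon)^4$.

On $\mathcal E$, put $\bar D=D\Phi(\bar A)$ and use the normalized endpoint vector
$$\sqrt{N'}\Big(\Phi(\bar A)+\bar D\Big[\sum_aw_a\mathbf A_a-\bar A\Big]+\frac{D^2\Phi(\bar A):\hat{\mathcal C}}{2N_1}\Big)+N\big(0,\ I-\sigma^2\bar D\hat{\mathcal C}\bar D^\top\big).$$
The colon contracts each coordinate's Hessian with the covariance. By (11), the added Gaussian has covariance at least $cI$ when $\delta$ is small. Outside $\mathcal E$, output $y_1$ throughout.

Write this vector as $\sqrt{N'}\Phi(A)+\hat Z$. Given the pilot, $\hat Z$ has mean $b$ and covariance $I+\Xi$. Taylor's theorem gives
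$$b=\frac{\sqrt{N'}}2D^2\Phi(A):\Big(\frac{\hat{\mathcal C}}{N_1}-(\bar A-A)^{\otimes2}\Big)+O\Big(\sqrt N|\bar A-A|^3+\frac{|\bar A-A|}{\sqrt N}\Big),$$
$$\Xi=\sigma^2D\Phi(A)(\mathcal C-\hat{\mathcal C})D\Phi(A)^\top+O\big(|\bar A-A|\,|\hat{\mathcal C}-\mathcal C|\big).$$
Both leading terms have mean zero. Consequently
$$|\mathbb E[b;\mathcal E]|+|\mathbb E[\Xi;\mathcal E]|+\mathbb E\big[|b|^2+|\Xi|^2;\mathcal E\big]=O(1/N).\tag{13}$$
Also $\|\Xi\|\le1/2$ on $\mathcal E$.

Given the pilot, the third cumulants of $\hat Z$ vanish because $\sum_aw_a^3=0$. For $|\omega|\le\log N$, its conditional characteristic function is therefore
$$e^{-|\omega|^2/2}\,e^{i\langle\omega,b\rangle-\omega^\top\Xi\omega/2}\,\big(1+O(|\omega|^4/N)\big).$$
Expand the middle factor to first order and use (13) to get
$$\Big|\mathbb E[e^{i\langle\omega,\hat Z\rangle};\mathcal E]-e^{-|\omega|^2/2}\Big|\le\frac CN(1+|\omega|^4)e^{-|\omega|^2/4}.$$
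For $|\omega|>\log N$, both terms on the left are at most $e^{-c|\omega|^2}$ in modulus, because of the added Gaussian.

Let $f$ be the subprobability density of $\hat Z$ on $\mathcal E$, and let $\varphi$ be the standard normal density. Fourier inversion gives $\|f-\varphi\|_\infty=O(1/N)$. Moreover, each fixed moment of $\hat Z$ on $\mathcal E$ is bounded uniformly in $N$. Splitting the next integral at radius $N^{1/(6(J+1))}$, and using a high moment outside that radius, we obtain
$$\int(1+|z|)\,|f(z)-\varphi(z)|\,dz=O(N^{-5/6}).\tag{14}$$

**Step 3: predictability.** For the actual output law, let $a_t(y;Y_{<t})$ be the sign of $\Pr(Y_t=y\mid Y_{<t})-\pi_A(y)$. The left side of (3) is the expectation of
$$\mathcal D=\sum_t\Big(a_t(Y_t;Y_{<t})-\sum_y\pi_A(y)a_t(y;Y_{<t})\Big).$$

Under the product law, $\mathcal D$ is a sum of $O(N)$ martingale differences bounded by $2$. Azuma's inequality, Step 1 and the bound $|\mathcal D|\le CN$ give
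$$|\mathbb E_{\mathsf P}\mathcal D|\le CNe^{-cN},\qquad\mathsf P(|\mathcal D|>u\sqrt N)\le Ce^{-cu^2}\quad(u\ge0).$$
Together with (12), the tail bound implies $\mathbb E_{\mathsf P_z}|\mathcal D|\le C\sqrt N(1+|z|)$. Hence, by (14),
$$\mathbb E\mathcal D=\int\mathbb E_{\mathsf P_z}[\mathcal D]\,(f(z)-\varphi(z))\,dz+O(Ne^{-cN})=O(N^{-1/3}).\qquad∎$$

### C.2 Proof of Theorem 3

Each regular $\nu_0$ with $\Sigma\prec\Gamma$ has a simulator for equilibrium actions that is valid on a ball of moment vectors. When $k=1$, it simply repeats the optimal row. By the Lindelöf property, countably many of the concentric open half-radius balls cover the moment vectors of all such instances. Fix an enumeration of them.

In epoch $a$, select the first half-radius ball that contains the empirical moments of epoch $a-2$. Apply its simulator to the samples of epoch $a-1$ and play the outputs. Play the first row if $a\le2$, no ball is selected, or the outputs run out.

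Suppose the moment vector of $\nu$ lies in the $l$-th half-radius ball. With probability at least $1-Ce^{-ca^4}$, the selected index is at most $l$ and its full ball contains the true moment vector. For large $a$, each of these $l$ simulators produces at least $a^4$ outputs from $(a-1)^4$ samples.

The selection and all actions before epoch $a$ are independent of the samples of epoch $a-1$. Condition on them. Within the epoch, $j_t$ is conditionally independent of $i_t$ given the previous outputs. Since $x^*$ earns at least $V_A^*$ against every column, the conditional regret is at most the $\ell_1$ distance from the conditional law of $i_t$ to $x^*$.

By (3), a late epoch costs at most $C(a-1)^{-4/3}+Ca^4e^{-ca^4}$, and so does each of its prefixes. These bounds are summable and locally uniform in $\nu$. ∎

## D Analysis of the logarithmic regret algorithm

### D.1 Proof of Lemma 2

Take $\Lambda,K$ from Lemma 5. Write $\|v\|^2=v^\top\Lambda^{-1}v$, $w_t=Kv_t+\Lambda\hat g_t$ and $\bar g_t=g(A)\bar y_t$. The constant $C'$ may depend on all parameters but not on $T$. Other constants do not depend on $\mu,L,\delta,t_0$.

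By (1) and (4), the regret is at most
$$\mathbb E\sum_t\Big(-\langle\Delta_t,g_{j_t}\rangle-\frac\mu\tau\langle\bar g_t,g_{j_t}\rangle-\gamma_{j_t}\Big)+O(\mu\delta)\log T+C'.\tag{15}$$

**The potential.** The projection inequality gives
$$-\langle\Delta_t,\hat g_t\rangle\le\frac{\tau-1}2\|\Delta_t\|^2-\frac\tau2\|\Delta_{t+1}\|^2+\Big(\tfrac12\|\Delta_t\|^2+\Delta_t^\top\Lambda^{-1}Kv_t\Big)+\frac{\|w_t\|^2}{2\tau}.$$
The first two terms telescope. For small $\delta$, the bracket has conditional mean at most $O(\epsilon_t)$, because $\operatorname{sym}(\Lambda^{-1}K)\succ\frac12\Lambda^{-1}$.

**The bias of $\hat g_t$.** By (4),
$$\mathbb E_t\hat g_t=g_{j_t}+L\,g(A_0-A)(\bar y_{t+1}-\bar y_t)+O(\epsilon_t).$$
Since $|\Delta_{t+1}-\Delta_t|=O(1/\tau)$, summation by parts bounds the total inner product of $\Delta_t$ with the middle term by $O(L\delta)(1+\log T)$. Therefore
$$-\mathbb E\sum_t\langle\Delta_t,g_{j_t}\rangle\le\mathbb E\sum_t\frac{\|w_t\|^2}{2\tau}+O(L\delta)\log T+C'.\tag{16}$$

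**The second moment.** Define
$$a_j=\tfrac12g_j^\top\Lambda g_j,\qquad f(y)=\tfrac12\mathbb E_{\nu_0}\big\|KEs+\Lambda g(\mathbf A-A_0)y\big\|^2 .$$
We have $\mathbb E_tw_t=\Lambda g_{j_t}+O(\delta+\epsilon_t)$. Together with the covariance condition in (4), this gives
$$\tfrac12\mathbb E_t\|w_t\|^2\le a_{j_t}+f(\bar y_t)+C_1\eta+O(\delta+\epsilon_t),$$
where $C_1$ depends only on $\Lambda$, $K$ and the dimensions. By the definition of $G$,
$$\langle a,y^*\rangle+f(y^*)=\tfrac12\big\|\Lambda^{-1/2}(K[E,0]+\Lambda G)\big\|_{\rm F}^2+O(\delta).$$
Choose $\eta$ so that the Frobenius term plus $C_1\eta$ equals some $r'<r$.

For any fixed $b\in\mathbb R^m$, summation by parts gives
$$\sum_t\frac{b_{j_t}-\langle b,\bar y_t\rangle}\tau=L\sum_t\frac{\langle b,\bar y_{t+1}-\bar y_t\rangle}\tau=O(L|b|).$$
Apply this with $b=a$. Then use the Lipschitz continuity of $\langle a,y\rangle+f(y)$ and Lemma 3(4), and apply it again with $b=\gamma$. We obtain
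$$\mathbb E\sum_t\frac{\|w_t\|^2}{2\tau}\le\mathbb E\sum_t\frac{r'+O(\delta)+C|\bar g_t|+C\gamma_{j_t}}\tau+C'.\tag{17}$$

**The bet on recent play.** The recursion for $\bar y_t$ implies
$$\langle\bar g_t,g_{j_t}\rangle=|\bar g_t|^2+\frac L2\big(|\bar g_{t+1}|^2-|\bar g_t|^2\big)-\frac{|g_{j_t}-\bar g_t|^2}{2L}.$$
Hence
$$-\sum_t\frac\mu\tau\langle\bar g_t,g_{j_t}\rangle\le\sum_t\frac{-\mu|\bar g_t|^2+O(\mu/L)}\tau+C'.\tag{18}$$

**Putting the pieces together.** Take $t_0\ge\max(C,\mu/\delta)$, so that the terms $-\gamma_{j_t}$ in (15) absorb those in (17). Also $C|\bar g_t|-\mu|\bar g_t|^2\le C^2/(4\mu)$. Combining (15)–(18), the regret is at most
$$\Big(r'+O\big(1/\mu+\mu/L+(\mu+L)\delta\big)\Big)\log T+C'.$$
Choose $\mu$ large, then $L$ large, then $\delta$ small. ∎

### D.2 Constructing the inputs

Fix a regular $\nu_0$ and $r>\kappa^\bullet(\nu_0)$. We construct an algorithm with regret at most $r\log T+C$ on a ball of moment vectors around $\nu_0$. If $k=1$, it plays the optimal row. Otherwise we apply Lemma 2 as follows.

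**Strategy-observing opponents.** Let $M_0$ be the matrix $M$ of $\nu_0$, and take
$$E=F,\qquad\phi=\theta,\qquad\chi_t=0,\qquad B_t=\mathbf A_t,\qquad v_t=-M_0^{-1}\rho(\phi_t,\mathbf A_t).$$
Condition on the entire past and $j_t$. Lemma 3(2) gives
$$\mathbb E_tv_t=-M_0^{-1}M\Delta_t=-\Delta_t+O(\delta|\Delta_t|).$$
Moreover, the linear map $\mathbf A_t\mapsto v_t$ is within $O(\delta)$ of $D\theta(A_0)$. Thus (4) holds with $\epsilon_t=0$. Step 1 is feasible because $p(x_t)=\theta_0+O(\delta)$.

**Action-observing opponents.** Slightly shrink a minimizer in (2). This gives $H$ with $HH^\top\prec\Gamma$ and $\alpha\in(0,1)$ such that $E=F-(1-\alpha)H$ satisfies $\operatorname{tr}_+X(E)<r$. Take $\eta$ from Lemma 2.

Let $\mathcal L$ be a linear map with $\mathcal L(\mathbf A-A_0)=Hs$ under $\nu_0$. Define
$$\phi(A)=\theta(A)-(1-\alpha)\mathcal L(A-A_0),\qquad\Psi(A)=\big(\theta_0+\mathcal L(A-A_0),\ \phi(A),\ A\big).$$
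Then $D\Psi(A_0)[\mathbf A-A_0]=(Hs,Es,\mathbf A-A_0)$. Let $\mathcal S$ be the covariance of this vector, and put
$$\mathcal K=\mathcal S+\operatorname{diag}(\Gamma-HH^\top,\ \eta I)\succ\mathcal S.$$

Factor $\mathcal K=\mathcal T\mathcal T^\top$, with $\mathcal T$ block lower triangular and first block $\Gamma^{1/2}$. Let $\pi_0$ be the law of
$$\Psi(A_0)+\mathcal T\big(\Gamma^{-1/2}(z_i-\theta_0),\ \sigma\big),$$
where $i$ is an equilibrium action of $A_0$ and $\sigma$ is an independent vector of independent fair signs. This law is finitely supported, has covariance $\mathcal K$, and has first block $z_i$.

Apply Lemma 1 in epochs of lengths $N_1=1$ and $N_{a+1}=\lceil(1+\epsilon)N_a\rceil$. The samples of each epoch produce the outputs for the next, and the very first output is a fixed support point. Write the outputs as $Y_t=(Z_t,\omega_t,B_t)$, and set
$$\phi=\phi(A),\qquad\chi_t=(1-\alpha)(Z_t-\theta_0),\qquad v_t=\omega_t-\phi_t .$$
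Step 1 is feasible because $p(x_t)=(1-\alpha)Z_t+\alpha\theta_0+O(\delta)$.

Condition on $(Y_{<t},i_{<t},j_{\le t})$. The actions here are functions of $Y_{<t}$ and of randomness independent of the output sequence. So the conditional law of $Y_t$ is $\operatorname{Law}(Y_t\mid Y_{<t})$. Let $\epsilon_t$ be its $\ell_1$ distance from $\pi_A$. Outputs from different epochs are independent, so (3) gives
$$\sum_t\mathbb E\epsilon_t\le2+C\sum_aN_a^{-1/3}=O(1).$$
Finally, $\pi_A$ has mean $\Psi(A)$ and covariance $\mathcal K+O(\delta)$. This verifies (4).

### D.3 Selecting a subroutine (Proof of Theorem 4)

For each rational $r>0$, Appendix D.2 provides a ball around every regular instance with $\kappa^\bullet<r$. Choose countably many whose open half-radius balls cover the moment vectors of these instances. Enumerate the resulting algorithms over all $r$. Algorithm $l$ has regret at most $r_l\log T+C_l$ on a ball of radius $\delta_l$.

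Play the empirical equilibrium for $\lceil(\log T)^{3/2}\rceil$ rounds. The regret in a round is at most twice the largest entrywise estimation error, whose expectation is $O(t^{-1/2})$. The burn-in therefore costs $O((\log T)^{3/4})$. The same estimate gives the $O(\sqrt T)$ bound in Table 1.

Call $l\le T$ *eligible* if $C_l\le\sqrt{\log T}$, $\delta_l\ge(\log T)^{-1/8}$, and its half-radius ball contains the empirical moments. Run the eligible algorithm with the smallest $r_l$, or play arbitrarily if there is none.

By Hoeffding's inequality, the empirical moments are within $\frac12(\log T)^{-1/8}$ of the truth except with probability
$$Ce^{-c(\log T)^{5/4}}=o(1/T).$$
When they are this close, the ball of every eligible algorithm contains the true moment vector.

Fix a regular $\nu$ and a rational $r>\kappa^\bullet(\nu)$. Some algorithm with $r_l=r$ has the moment vector of $\nu$ in its open half-radius ball. For large $T$ it is eligible on the event above, uniformly over instances sufficiently close to $\nu$. Conditioning on the burn-in, the total regret on those instances is at most
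$$r\log T+O\big((\log T)^{3/4}\big).$$
These instances include $\mathcal N_\delta(\nu)$ for small $\delta$. Letting $r\downarrow\kappa^\bullet(\nu)$ completes the proof. ∎
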